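# Optimal Convergence Rates for Variational Inference without the Fisher Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In a well-specified exponential family, the negative Evidence Lower Bound (ELBO) is a Bregman divergence in its second argument. If the Fisher information has spectrum in $[\alpha,\beta]$, gradient descent contracts at rate $(\kappa-1)/(\kappa+1)$, where $\kappa=\beta/\alpha$, while natural gradient descent needs one step. We ask whether any method that sees only the ELBO can narrow this gap. In high dimension and far from the posterior, none can. Gradient descent is minimax optimal with the exact constant, even among randomized, parallel methods that receive exact derivatives of any fixed order. Near the posterior, the objective is convex and momentum helps. From initial distance $R$, with $\kappa$ large and $\beta R^2\ge\kappa^9$, the deterministic first-order complexity of reaching accuracy $\varepsilon\le1$ is $\Theta(\kappa\log(\beta R^2)+\sqrt\kappa\log(1/\varepsilon))$.

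## 1 Introduction

Variational inference (VI) fits a distribution $q_\phi$ to a posterior by minimizing the negative ELBO (Blei et al., 2017). Suppose that $q_\phi$ is an exponential family with log-partition function $A$, and that the posterior is its member $q_{\phi^*}$. Up to the log-evidence, the objective is

$$L(\phi)=\mathrm{KL}(q_\phi\,\|\,q_{\phi^*})=D_A(\phi^*\|\phi).$$

Bohara and Esposito (2025) analyze this non-convex function through the identity $\nabla L(\phi)=H(\phi)(\phi-\phi^*)$, where $H$ is the Fisher matrix. Natural gradient descent (NGD; Amari, 1998) cancels $H$ and reaches $\phi^*$ at once. For gradient descent (GD), their guarantee is of order $\kappa$ steps per digit of accuracy.

One would expect momentum to reduce $\kappa$ to $\sqrt\kappa$. The gradient identity resembles that of a quadratic. Moreover, the forward divergence $D_A(\phi\|\phi^*)$ on the same family is smooth and strongly convex, so it can be accelerated. We determine when this expectation is correct for the ELBO.

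### 1.1 Contributions

1. We show that the GD guarantee is exactly minimax optimal, in distance and in KL divergence, as the dimension and initial distance grow (Theorem 6). The order $\kappa$ remains necessary when the ELBO is $O(\beta)$-smooth (Corollary 1).
2. We find the deterministic first-order complexity up to absolute constants (Theorem 7). The proof combines a region of convexity (Theorem 1) with an explicit hard family (Theorem 4).
3. We transfer lower bounds from smooth Bregman divergences to actual exponential families with exact oracles (Theorem 5). This step is needed because log-partition functions are analytic, so they cannot have the flat regions that such bounds usually use.

## 2 Related Work

### 2.1 Acceleration in Variational Inference

Bohara and Esposito (2025) give upper bounds for GD and NGD. Park et al. (2026) study Gaussian VI for log-concave targets, in coordinates where the objective is convex. They obtain acceleration from exact ELBO gradients, and a $\kappa^{1-o(1)}$ lower bound when only pointwise derivatives of the target are available. Their obstruction is the cost of integration. Ours remains when every expectation is exact.

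### 2.2 Non-convex Optimization

The closest lower bounds concern other function classes. For sector-bounded gradients, a class containing ours, Lessard and Seiler (2019) show that $(\kappa-1)/(\kappa+1)$ is the best certifiable rate of a linear time-invariant method. Theorem 6 gives this rate for arbitrary methods on a much smaller class. Guille-Escuret et al. (2022) prove that GD is exactly optimal among deterministic first-order methods under a restricted secant inequality and an error bound. Like them, we perturb a quadratic using slowly varying cutoffs. Yue et al. (2023) rule out acceleration under the Polyak–Łojasiewicz condition. None of these results produces an ELBO with a controlled Fisher matrix.

Wang et al. (2022) introduced the Hessian averaged along the segment to the minimizer. They proved acceleration after a burn-in under a further co-diagonalization condition. For the ELBO this average is the Fisher matrix, and Corollary 1 shows that bounds on it and smoothness do not suffice.

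We use resisting oracles (Nemirovsky and Yudin, 1983), the tridiagonal quadratic of Nesterov (2004), and randomly rotated chains (Woodworth and Srebro, 2016; Carmon et al., 2020).

## 3 Preliminaries

**Definition 1 (Exponential family and Bregman divergence).** Let $q_\phi(z)=h(z)\exp(\langle\phi,T(z)\rangle-A(\phi))$ for $\phi\in\mathbb R^d$, and let $H=\nabla^2A=\mathrm{Cov}_{q_\phi}(T)$. For any differentiable $A$, write
$$D_A(a\|x)=A(a)-A(x)+\langle\nabla A(x),x-a\rangle .$$

**Assumption 1.** The posterior is $q_{\phi^*}$ with $\|\phi^*\|\le R$, and $L=D_A(\phi^*\|\cdot)$.

**Assumption 2.** $\alpha I\preceq H(\phi)\preceq\beta I$ for all $\phi\in\mathbb R^d$, where $0<\alpha<\beta$.

An *instance* is a family and a posterior satisfying both assumptions. Put $\kappa=\beta/\alpha$ and $\rho=(\kappa-1)/(\kappa+1)$.

**Definition 2 (ELBO method).** An $(N,K,p)$-method runs for $N$ rounds and then outputs $\hat\phi$. In each round it chooses up to $K$ points and receives the exact derivatives of $L$ of orders $0,\dots,p$ at them. Its choices are measurable functions of earlier answers and a random seed. It knows $d,\alpha,\beta,R$, but has no other access to $A$.

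This covers momentum, quasi-Newton, Newton and tensor methods. It excludes NGD.

We use the following facts from Bohara and Esposito (2025, Theorems 1, 5 and 8). With $\delta=\phi-\phi^*$,
$$\nabla L(\phi)=H(\phi)\delta,\qquad \tfrac\alpha2\|\delta\|^2\le L(\phi)\le\tfrac\beta2\|\delta\|^2. \tag{1}$$
GD started at $0$ with step $2/(\alpha+\beta)$ satisfies
$$\|\phi_N-\phi^*\|\le\rho^NR,\qquad L(\phi_N)\le\tfrac\beta2\rho^{2N}R^2. \tag{2}$$

We write $\mathbb B_r$ for the closed ball of radius $r$ about $0$, and $V_k=\mathrm{span}(e_1,\dots,e_k)$. The projection of $x$ onto $V_k$ is $x_{\le k}$, and $x_{>k}=x-x_{\le k}$.

## 4 Geometric Structure of the Objective

### 4.1 The Fisher Matrix as a Ray Average

By (1), $\nabla^2L(\phi^*+s\delta)=\frac{d}{ds}[sH(\phi^*+s\delta)]$. Thus $H(\phi)$ is the average of $\nabla^2L$ over the segment from $\phi^*$ to $\phi$. This relation can be inverted.

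**Lemma 1 (Inversion).** Let $f\in C^\infty(\mathbb R^n)$ satisfy $f(a)=0$ and $\nabla f(a)=0$. Then $A(x)=\int_0^1s^{-2}f(a+s(x-a))\,ds$ is smooth, $f=D_A(a\|\cdot)$, and
$$\nabla^kA(x)=\int_0^1s^{k-2}\,\nabla^kf(a+s(x-a))\,ds\qquad(k\ge2).$$

*Proof.* By Taylor's formula the integrand defining $A$ is smooth in $(s,x)$, so we may differentiate under the integral. Also $A(a)=0$, and
$$\langle\nabla A(x),x-a\rangle-A(x)=\int_0^1\frac d{ds}\big[s^{-1}f(a+s(x-a))\big]ds=f(x).\qquad\blacksquare$$

**Example (Radial landscapes).** Take $a=0$ and $f(x)=\int_0^{\|x\|}rg(r)\,dr$, with $g$ smooth and constant near $0$. Then $A$ is radial with second radial derivative $g$. Writing $r=\|x\|$ and $\hat x=x/r$,
$$\nabla^2A(x)=g(r)\,\hat x\hat x^\top+\bar g(r)(I-\hat x\hat x^\top),\qquad \bar g(r)=\frac1r\int_0^rg. \tag{3}$$
Where $g$ vanishes, $f$ is flat, yet $A$ can remain curved across rays. Our hard instances exploit curvature that the objective does not reveal.

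### 4.2 Convexity around the Posterior

The next result uses the fact that $H$ is a covariance. Related third-moment bounds for one-parameter families appear in Liu et al. (2024).

**Theorem 1 (Convex core).** Let $r_0=(16\beta\log4\kappa)^{-1/2}$. For every instance and every $\|\phi-\phi^*\|\le r_0$,
$$\tfrac12H(\phi)\preceq\nabla^2L(\phi)\preceq\tfrac32H(\phi).$$

*Proof.* Fix a unit vector $v$. Under $q_\phi$, put $X=\langle v,T-\mathbb ET\rangle$, $Y=\langle\delta,T-\mathbb ET\rangle$ and $\sigma^2=\mathbb EX^2\ge\alpha$. Differentiating (1) gives $v^\top\nabla^2L\,v=\sigma^2+\mathbb E[X^2Y]$.

Assumption 2 gives $\log\mathbb Ee^{\langle w,T-\mathbb ET\rangle}\le\beta\|w\|^2/2$ for all $w$. Hence $\mathbb P(|X|>r)\le2e^{-r^2/(2\beta)}$ and $\mathbb EX^4\le16\beta^2$. For real $\lambda$, Jensen's inequality and Cauchy–Schwarz give
$$\lambda\frac{\mathbb E[X^2Y]}{\sigma^2}\le\log\frac{\mathbb E[X^2e^{\lambda Y}]}{\sigma^2}\le\log4\kappa+\lambda^2\beta\|\delta\|^2 .$$
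Optimizing over $\lambda$ yields $|\mathbb E[X^2Y]|\le2\sigma^2\|\delta\|\sqrt{\beta\log4\kappa}\le\sigma^2/2$. ∎

## 5 Landscapes that Reveal One Direction at a Time

### 5.1 Bregman Chains

We first allow generators $A$ that need not be log-partition functions. Fix $\Lambda\ge2$.

**Definition 3 (Chain).** An *$N$-chain* consists of $A\in C^\infty(\mathbb R^n)$, a unit vector $a$ with $a_{>N}\ne0$, and $c\in(\alpha,\beta)$, with the following properties.

1. The derivatives of $A$ of each order $\ge2$ are bounded. The spectrum of $\nabla^2A$ stays in a compact subinterval of $(\alpha,\beta)$.
2. Put $f=D_A(a\|\cdot)$ and $\ell=f-\frac c2\|\cdot\|^2$. For each $0\le k<N$, we have $\ell(x)=\ell(x_{\le k+1})$ on a neighborhood of $V_k\cap\mathbb B_\Lambda$.

**Theorem 2 (Extremal chain).** For all $N\ge1$ and $\epsilon\in(0,1)$, there is an $N$-chain with $\|a_{>N}\|\ge(1-\epsilon)\rho^N$, $c\ge(1-\epsilon)\beta$, and $f(x)\ge\frac c2\|x-a\|^2-\epsilon$ on $\mathbb B_\Lambda$.

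*Proof sketch.* Near $V_k$ we use a Hessian that sends $a_{>k}$ to a multiple of $e_{k+1}$. Logarithmic cutoffs join these Hessians, and integration along rays removes the remaining error. See Appendix A.1.

**Theorem 3 (Smooth chain).** For $\kappa\ge6000$ and $N\ge1$, there is an $N$-chain with $\|a_{>N}\|\ge0.8\,e^{-3750N/\kappa}$ and $\|\nabla^2f\|\le C\beta$, where $C$ is an absolute constant.

*Proof sketch.* We add radial landscapes on pairs of coordinates up to about $\kappa$ apart. They are flat until both coordinates have moved, but by (3) they supply curvature. See Appendix A.3.

### 5.2 An Explicit Exponential Family

**Theorem 4 (Explicit chain).** For $\kappa\ge6000$ and $N\ge1$, there are an exponential family in dimension $N+1$ satisfying Assumption 2 and a posterior with $\beta\|\phi^*\|^2\le\kappa^8e^{7500N/\kappa}$ such that
$$\nabla L(V_k)\subset V_{k+1}\quad(0\le k\le N),\qquad L>1\ \text{ on }V_N .$$

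*Proof sketch.* A tridiagonal Gaussian family with condition number of order $\kappa^2$ has such a chain. We add independent non-Gaussian summands that lower the condition number to $\kappa$ and preserve the chain exactly. See Appendix A.4.

### 5.3 From Chains to Exponential Families

For $U\in\mathbb R^{d\times n}$ with orthonormal columns, put $f_U(y)=\ell(U^\top y)+\frac c2\|y\|^2$.

**Theorem 5 (Transfer).** Fix an $N$-chain, integers $K,p\ge1$ and $\epsilon\in(0,1)$. There are $d$ and $R_0$ with the following property. For every $R\ge R_0$ and every $(N,K,p)$-method with queries and output in $\mathbb B_{\Lambda R}$, there is a $d$-dimensional instance on which
$$\mathbb P\big(\|\hat\phi-\phi^*\|\ge(1-\epsilon)\|a_{>N}\|R\big)\ge1-\epsilon .$$
The instance has $T(z)=z$ and a strongly log-concave $h$. For some $U$, we have $\phi^*=RUa$, and $R^{-2}L(R\,\cdot)$ is within $\epsilon$ of $f_U$ in $C^2(\mathbb B_\Lambda)$.

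*Proof sketch.* Laplace's method approximates the generator of $f_U$ by a log-partition function. An exact oracle could expose $U$ through the approximation error, however small. We hide that error behind a random polynomial. See Appendix A.5.

## 6 Optimal Rates for ELBO Methods

### 6.1 Exact Optimality of Gradient Descent

As in Bohara and Esposito (2025), we use a compact parameter set. We take $\Omega=\mathbb B_{\Lambda R}$, which contains the GD iterates.

**Theorem 6 (Exact minimax rate).** Fix $0<\alpha<\beta$, $\Lambda\ge2$, integers $N,K,p\ge1$ and $\epsilon\in(0,1)$. There are $d$ and $R_0$ such that, for $R\ge R_0$, every $(N,K,p)$-method on $\Omega$ has a strongly log-concave instance in dimension $d$ on which
$$\|\hat\phi-\phi^*\|\ge(1-\epsilon)\rho^NR\qquad\text{and}\qquad L(\hat\phi)\ge(1-\epsilon)\tfrac\beta2\rho^{2N}R^2$$
with probability at least $1-\epsilon$.

*Proof.* Apply Theorems 2 and 5 with a sufficiently small $\epsilon'$ in place of $\epsilon$. For the second bound, use $f_U(y)\ge\frac c2\|y-Ua\|^2-\epsilon'$ on $\mathbb B_\Lambda$. ∎

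Both bounds match (2), which uses one gradient per round. Replacing Theorem 2 by Theorem 3 shows that bounding the ELBO Hessian does not restore acceleration.

**Corollary 1 (Smooth objectives).** Let $\kappa\ge6000$. With the same quantifiers as in Theorem 6, there is an instance with $\|\nabla^2L\|\le C\beta$ on $\Omega$ on which $\|\hat\phi-\phi^*\|\ge\frac12e^{-3750N/\kappa}R$ with probability at least $1-\epsilon$. The constant $C$ is absolute.

### 6.2 The Two Phases of First-order Optimization

Theorem 6 fixes $N$ and lets $R$ grow. We now fix $R$ and count the queries needed to reach a small KL divergence. Let $\mathcal N(\varepsilon)$ be the least $N$ such that, in every dimension, some deterministic $(N,1,1)$-method achieves $L(\hat\phi)\le\varepsilon$ on all instances. Queries may lie anywhere in $\mathbb R^d$.

**Theorem 7 (First-order complexity).** For $\kappa\ge6000$, $\beta R^2\ge\kappa^9$ and $0<\varepsilon\le1$,
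$$\mathcal N(\varepsilon)=\Theta\big(\kappa\log(\beta R^2)+\sqrt\kappa\log(1/\varepsilon)\big),$$
with absolute constants.

*Proof sketch.* Run GD until it enters the convex core, and then switch on momentum. Theorem 4 forces the first term, and Gaussian families force the second. See Appendix B.

For comparison, products with the single matrix $H(0)$ let conjugate gradients solve $H(0)\phi^*=-\nabla L(0)$ in $O(\sqrt\kappa\log(\beta R^2/\varepsilon))$ steps. Access to the Fisher matrix therefore saves a factor of order $\sqrt\kappa$ in the first phase, even if the matrix is never formed.

## 7 Conclusion

Far from the posterior, no use of the ELBO and its derivatives improves on the worst case of gradient descent. Near the posterior, the probabilistic structure of the family restores acceleration. Our results have two limitations. The thresholds $d$ and $R_0$ in Theorem 6 are not explicit. Theorem 7 covers only deterministic first-order methods and $\beta R^2\ge\kappa^9$, an exponent we have not optimized.

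## Appendix A. Detailed Proofs for Section 5

### A.1 Proof of Theorem 2

First move $\alpha$ and $\beta$ slightly inward. It then suffices, for small $\tau>0$, to obtain $c=\beta$, $\|a_{>N}\|=\rho^N$, spectrum in $[\alpha-O(\tau),\beta+O(\tau)]$, and $f=\frac\beta2\|x-a\|^2+O(\tau)$ on $\mathbb B_\Lambda$. Implied constants depend only on $N,\Lambda,\alpha,\beta$.

**Step 1: the matrices.** Let $n=N+1$. Put $a_j=\rho^{j-1}\sqrt{1-\rho^2}$ for $j\le N$ and $a_n=\rho^N$. Then $b_k=a_{>k}/\rho^k$ is a unit vector for $0\le k\le N$.

For $k<N$, define
$$H_k=\tfrac{\alpha+\beta}2\big(I+e_{k+1}e_{k+1}^\top-b_kb_k^\top\big)\quad\text{on }\mathrm{span}(e_{k+1},b_k),$$
and $H_k=\beta I$ on the orthogonal complement, which contains $V_k$. The angle between $e_{k+1}$ and $b_k$ has sine $\rho$. So the eigenvalues on the plane are $\frac{\alpha+\beta}2(1\pm\rho)$, namely $\beta$ and $\alpha$. Moreover $H_ka_{>k}\in\mathbb Re_{k+1}$. Put $H_N=\beta I$.

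**Step 2: an approximate chain.** Fix a smooth nonincreasing $\varphi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Let $\chi(r)=\varphi(\tau\log(r/\tau))$, so that $r\chi'$ and $r^2\chi''$ are $O(\tau)$. With $\chi_k=\chi(\|x_{>k}\|)$ for $0\le k<N$, set
$$A_0(x)=\tfrac\beta2\|x\|^2+\tfrac12\sum_{k<N}\chi_k\;x^\top(H_k-H_{k+1})x .$$
The $k$th summand is a smooth, compactly supported function of $x_{>k}$, of size $O(\tau)$ in $C^1$. Setting $\chi_{-1}=0$ and $\chi_N=1$, we get
$$\nabla^2A_0=\sum_{j=0}^N(\chi_j-\chi_{j-1})H_j+O(\tau).$$
The sum is a convex combination, because $\chi_j$ is nondecreasing in $j$.

Let $x\in V_k$ with $k<N$. A nonzero weight on $H_j$ requires $j\le k$ and $\|x_{>j}\|\le\tau$. In that case
$$H_j(x-a)=\beta(x-a)_{\le j}-H_ja_{>j}+O(\tau)$$
is within $O(\tau)$ of $V_{k+1}$. Since $\nabla f(x)=\nabla^2A(x)(x-a)$, every $A$ within $O(\tau)$ of $A_0$ in $C^2$ satisfies
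$$(\nabla f(x))_{>k+1}=O(\tau)\qquad(x\in V_k\cap\mathbb B_{\Lambda+1}). \tag{4}$$

**Step 3: exact correction.** Let $k<N$. Suppose $A$ is within $O(\tau)$ of $A_0$ in $C^2$ and has property 2 of Definition 3 for all indices below $k$. Put $g(x)=\ell(x_{\le k+1})-\ell(x)$.

On $V_k\cap\mathbb B_{\Lambda+1}$ we have $g=0$ and, by (4), $\nabla g=O(\tau)$. Also $g$ vanishes near $V_j\cap\mathbb B_\Lambda$ for each $j<k$.

For $x_n<a_n$, let $t(x)=a_n/(a_n-x_n)$ and
$$B(x)=\int_{t(x)}^1s^{-2}g(a+s(x-a))\,ds .$$
On a ray $x=a+\lambda(y-a)$ with $y_n=0$, this equals $\lambda\int_1^\lambda u^{-2}g(a+u(y-a))\,du$. Differentiating in $\lambda$ gives
$$\langle\nabla B(x),x-a\rangle-B(x)=g(x). \tag{5}$$

Write $B=(1-t)\tilde g$, where $\tilde g$ is the mean of the integrand over the interval of integration. On $V_k\cap\mathbb B_{\Lambda+1}$ we have $t=1$, $\tilde g=0$ and $\nabla\tilde g=O(\tau)$. Hence $B=0$, $\nabla B=0$ and $\nabla^2B=O(\tau)$ there.

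By continuity, for small enough $\eta>0$, the bound $\nabla^2B=O(\tau)$ holds on the tube $\|x_{\le k}\|\le\Lambda+1$, $\|x_{>k}\|\le\eta$. On this tube, $\nabla B=O(\tau\eta)$ and $B=O(\tau\eta^2)$. Choose a cutoff $\psi$ supported in the tube and equal to $1$ near $V_k\cap\mathbb B_\Lambda$, with $\nabla^i\psi=O(\eta^{-i})$ for $i\le2$. Then $\|\psi B\|_{C^2}=O(\tau)$, and $\psi B$ vanishes near $a$.

Replace $A$ by $A+\psi B$. By (5), near $V_k\cap\mathbb B_\Lambda$ this replaces $\ell(x)$ by $\ell(x)+g(x)=\ell(x_{\le k+1})$. Property 2 now holds for $k$, and it persists for $j<k$ because $g$ vanishes there.

After $N$ such corrections, $A$ is still within $O(\tau)$ of $A_0$ in $C^2$. The corrections have compact support, so all derivatives of order $\ge2$ remain bounded. ∎

### A.2 A Discrete Hardy Inequality

In A.2–A.4, let
$$m=\lfloor\kappa/1500\rfloor\ge\max(4,\kappa/1875),\qquad\theta=m/(m+4).$$
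Write $i\prec j$ when $1\le i<j\le n$ and $j-i\le m$. Weights $\omega_j\propto\theta^j$ satisfy
$$\sum_{j>i}\omega_j\le\frac m4\omega_i,\qquad\text{and hence}\qquad\frac1m\sum_{i\prec j}\omega_j(w_i^2+w_j^2)\le\frac54\sum_j\omega_jw_j^2 . \tag{6}$$

**Lemma 2.** Let $Z\subset\{1,\dots,n\}$ and $F=\{j\in Z:j-1\notin Z\}$. For all real $y_j$,
$$\sum_{j\in Z}\omega_jy_j^2\le(m+2)\sum_{j\in F}\omega_jy_j^2+4\sum_{i\prec j;\ i,j\in Z}\omega_j(y_j-y_i)^2 .$$

*Proof.* Call the three sums $\Sigma$, $\Sigma_F$ and $\Delta$. For $j\in Z\setminus F$, let $i\in F$ begin the maximal interval of $Z$ containing $j$.

If $j-i\le m$, use $y_j^2\le2y_i^2+2(y_j-y_i)^2$. Otherwise use $y_j^2\le\frac2m\sum_{l=j-m}^{j-1}[y_l^2+(y_j-y_l)^2]$. Multiplying by $\omega_j$, summing and applying (6) gives
$$\Sigma\le\Sigma_F+\tfrac m2\Sigma_F+\tfrac12\Sigma+2\Delta.\qquad\blacksquare$$

### A.3 Proof of Theorem 3

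Let $n=N+m$ and $a_j=\sqrt{\omega_j}$, normalized so that $\|a\|=1$. Since $\theta^m\le1/5$ and $\theta\ge e^{-4/m}$, we have $\|a_{>N}\|^2\ge\frac45e^{-4N/m}$, as required.

Put $s_j=1-x_j/a_j$, $s_0=0$ and $c=1/(250m)$. Choose smooth functions, with first derivatives bounded by an absolute constant, as follows:

- $g_1:\mathbb R\to[-c,1]$ equals $c(r-1)/r$ for $|r-1|\le0.01$, and $1$ for $|r-1|\ge0.1$.
- $g_2:[0,\infty)\to[0,1]$ equals $0$ on $[1.39,1.44]$, and $1$ outside $(1.31,1.52)$.
- $g_3:[0,\infty)\to[0,1]$ equals $1$ on $[0,\frac12]$, and $0$ on $[\frac34,\infty)$.

With $W_i(r)=\int_0^rug_i(u)\,du$, define
$$f(x)=\sum_j\omega_j\Big[W_1(s_j)+W_2\big(\sqrt{s_{j-1}^2+s_j^2}\big)\Big]+\frac1m\sum_{i\prec j}\omega_jW_3\big(\sqrt{s_i^2+s_j^2}\big),$$
and take $A$ from Lemma 1. The derivatives of $f$, and hence of $A$, of each order $\ge2$ are bounded. By (6), $\|\nabla^2f\|$ is at most an absolute constant.

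**Chain property.** Suppose $|x_j|<a_j/100$ for all $j>k$. The $W_2$ terms with $j\ge k+2$ and the $W_3$ terms with $j>k$ are constant. Each $W_1$ term with $j>k$ equals $\frac c2x_j^2$ plus a constant. This gives property 2.

**Spectrum.** Fix $x$ and $v$, and put $w_j=v_j/a_j$ and $w_0=0$. Then
$$v^\top\nabla^2A\,v=\sum_jg_1(s_j)v_j^2+\sum_j\omega_jP_j+\frac1m\sum_{i\prec j}\omega_jP_{ij}.$$
Here $P_j$ is the quadratic form (3) for $g_2$ at the point $(s_{j-1},s_j)$, applied to $(w_{j-1},w_j)$. The form $P_{ij}$ is defined likewise for $g_3$. The matrices of these forms lie between $0$ and $I$, so (6) gives $\nabla^2A\preceq4.25I$.

For the lower bound, let $Z=\{j:|s_j-1|<0.1\}$ and $y_j=w_j/s_j$ for $j\in Z$. Put
$$\mathcal E=\sum_{j\notin Z}v_j^2+\sum_j\omega_jP_j+\frac1m\sum_{i\prec j}\omega_jP_{ij}\ \le\ v^\top\nabla^2A\,v+c\|v\|^2 .$$
For $i,j\in Z$ and $r^2=s_i^2+s_j^2$, we have $\bar g_3(r)\ge1/(2r)$. Therefore
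$$P_{ij}\ge\frac{s_i^2s_j^2}{2r^3}(y_j-y_i)^2\ge\frac1{12}(y_j-y_i)^2.$$

Now let $j\in F$ and $r^2=s_{j-1}^2+s_j^2$. Note that $\bar g_2\ge\frac12$ everywhere. If $g_2(r)=1$, then $P_j\ge w_j^2/2$. Otherwise $1.31<r<1.52$, so $s_{j-1}^2>\frac12$ and
$$s_{j-1}^2w_j^2\le2(s_{j-1}w_j-s_jw_{j-1})^2+2s_j^2w_{j-1}^2\le9.25P_j+2.42w_{j-1}^2.$$
In both cases $y_j^2\le23P_j+6w_{j-1}^2$. Hence $\sum_F\omega_jy_j^2\le23\mathcal E$.

Lemma 2 now gives
$$\|v\|^2\le\mathcal E+1.21\,[23(m+2)+48m]\,\mathcal E\le101m\,\mathcal E,$$
so $\nabla^2A\succeq cI$. Finally, multiply $A$, $f$ and $c$ by $\beta/5$. The spectrum and $c$ then lie in $[1.2\alpha,0.85\beta]$. ∎

### A.4 Proof of Theorem 4

Here and in A.5 we use two covariance bounds for a density proportional to $e^{-V}$. If $V$ is $\beta^{-1}$-strongly convex, the covariance is at most $\beta I$ (Brascamp and Lieb, 1976). If also $\nabla^2V\preceq\alpha^{-1}I$, it is at least $\alpha I$ (the Cramér–Rao inequality).

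Let $t=10m^2$ and $n=N+1$.

**A one-dimensional block.** Let $S$ be the log-Laplace transform of the density proportional to $\exp(-z^2/(2t)-|z|)$. Then
$$S''\le t,\qquad S''(0)\le2,\qquad S''(u)\ge t/8\ \text{ for }|u|\ge1. \tag{7}$$
The first bound is Brascamp–Lieb. The second holds because reweighting the Laplace density by a decreasing function of $|z|$ lowers its variance.

For the third, take $u\ge1$ by symmetry. To the right of its mode, the tilted density is a half-Gaussian with variance parameter $t$. So it is bounded by $M=\sqrt{2/(\pi t)}$. A density bounded by $M$ has variance at least $1/(12M^2)$, which exceeds $t/8$.

**A two-dimensional block.** Let $X$ have density $(4-|z|)_+/16$, and put $\psi(z)=4\,\mathrm{sign}(z)\mathbf 1_{|z|<2}/(4-|z|)$. Then $|\psi|\le2$, and
$$\mathbb Ee^{uX}=\frac{\sinh^2u\,\cosh^2u}{u^2},\qquad\mathbb E[\psi(X)e^{uX}]=\frac{\sinh^2u}u .$$
Given $X$, let $Y$ take each of the values $\pm2$ with probability $(2-\psi(X))/8$, and let $Y=0$ otherwise. Under the tilt $e^{uX}$, the variable $Y$ is uncorrelated with $X$ and has variance $2-u\,\mathrm{sech}^2u$.

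Since $t$ is an integer,
$$G(u,u')=t\log\cosh(u-u')+\log\mathbb Ee^{uX+u'Y}$$
is a log-Laplace transform. It satisfies $\nabla^2G\preceq(2t+20)I\preceq3tI$ and $\nabla^2G(0,0)(1,1)^\top=(8/3,2)^\top$. Its key property is an exact cancellation, valid for every real $u$:
$$\big[\nabla^2G(u,0)\,(u-t,-t)^\top\big]_2=-tu\,\mathrm{sech}^2u-t(2-u\,\mathrm{sech}^2u)=-2t. \tag{8}$$

**The family.** Let $\omega_j=m\theta^{j-n}\ge m$, $u_j=x_j/\sqrt{\omega_j}$ and $x_0=0$. The posterior parameter is $a$, with $a_j=t\sqrt{\omega_j}$. Define
$$A(x)=\frac t2\sum_{j=1}^n(x_j-x_{j-1})^2+\frac12\sum_{j=2}^nd_jx_j^2+\sum_j\lceil\omega_j\rceil S(u_j)+\sum_{i\prec j}\lceil\omega_j/m\rceil\,G(u_i,u_j).$$
When all $d_j\ge0$, this is the log-Laplace transform of a sum of independent random vectors. It therefore defines an exponential family with $T(z)=z$. Each ceiling is at most twice its argument.

For $j\ge2$, consider the contributions to $(H(0)a)_j/a_j$. The first sum gives $t(2-\theta^{1/2}-\theta^{-1/2})$ if $j<n$, and $t(1-\theta^{-1/2})$ if $j=n$. Both lie in $[-t,-10]$, because
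$$1\ge\theta^{-1/2}-1\ge\theta^{1/2}+\theta^{-1/2}-2\ge\tfrac14(1-\theta)^2\ge m^{-2}.$$
By (6) and (7), the $S$ and $G$ terms together give a number in $[0,4+4+\frac43]$. We can therefore choose $d_j\in[0,t]$ so that $(H(0)a)_j=0$ for all $j\ge2$.

**Chain property.** Let $x\in V_k$ and $j\ge k+2$. Each term of $A$ contributes to $\partial_jL(x)=[H(x)(x-a)]_j$ exactly what it contributes at $x=0$. For the terms $G(u_i,u_j)$, this is (8). Every other term involving $x_j$ involves only coordinates that vanish at $x$. Hence $\partial_jL(x)=0$.

**Spectrum.** By (6) and (7), $H\preceq(4+1+2+7.5)tI\preceq15tI$.

For the lower bound, put $Z=\{j:|u_j|<1\}$, $w_j=v_j/\sqrt{\omega_j}$ and $v_0=0$. Since $\mathrm{sech}^22>1/15$,
$$\mathcal E:=\frac{v^\top Hv}t\ge\sum_j(v_j-v_{j-1})^2+\frac18\sum_{j\notin Z}v_j^2+\frac1{15m}\sum_{i\prec j;\ i,j\in Z}\omega_j(w_j-w_i)^2 .$$
From $v_j^2\le2(v_j-v_{j-1})^2+2v_{j-1}^2$ we get $\sum_Fv_j^2\le16\mathcal E$. Lemma 2 then gives
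$$\|v\|^2\le[8+16(m+2)+60m]\,\mathcal E\le100m\,\mathcal E.$$
So the spectrum lies in $[t/(100m),15t]$, whose endpoints have ratio $1500m\le\kappa$.

**Size.** We have
$$15t\|a\|^2\le15t^3m\,\theta^{-N}\frac{m+4}4\le7500\,m^8e^{4N/m}\le\kappa^8e^{7500N/\kappa}.$$
On $V_N$, (1) gives $L\ge\frac t{200m}a_n^2=t^3/200>1$.

Finally, rescale $T$ so that the upper bound $15t$ becomes $\beta$. The natural parameters scale inversely, which preserves the KL divergences and the product of the upper bound with $\|a\|^2$. ∎

### A.5 Proof of Theorem 5

We rescale the method so that it queries $R^{-2}L(R\,\cdot)$ on $\mathbb B_\Lambda$. The rescaled method may depend on $R$, so all our estimates are uniform over methods. Call a run *far* if all its queries and its output are at distance at least $r=(1-\epsilon)\|a_{>N}\|$ from $Ua$.

**Step 1: random rotation.** Choose $\eta>0$ with $\eta\sqrt n\le\epsilon\|a_{>N}\|$. Take it small enough that, for each $k<N$, the identity in property 2 holds near every $x\in\mathbb B_\Lambda$ with $\|x_{>k}\|_\infty\le\eta$. Draw $U$ uniformly, with columns $U_1,\dots,U_n$.

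Consider an auxiliary run in which round $k+1$ is answered using $\ell((U^\top y)_{\le k+1})+\frac c2\|y\|^2$. A query $y$ of round $k+1$, or the output when $k=N$, depends only on the seed and $U_1,\dots,U_k$. Given these, each $U_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension $d-k$. The spherical cap bound gives
$$\mathbb P(|\langle U_j,y\rangle|>\eta)\le2e^{-(d-n)\eta^2/(2\Lambda^2)}.$$

Fix $d$ so that the union of these at most $n(NK+1)$ events has probability at most $\epsilon/3$. Outside this union, the auxiliary run is the true run on $f_U$. It is also far, since $\|y-Ua\|\ge\|a_{>N}\|-\eta\sqrt n\ge r$.

**Step 2: a random polynomial.** Let $Q=NK$ and $J=Q(p+1)-1$. Let $\mathcal P$ be the space of polynomials of degree at most $J$ on $\mathbb R^d$, with the $L^2(\mathbb B_1)$ norm. The constructions below commute with rotations, so no constant depends on $U$.

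Let $\zeta$ be a smooth, compactly supported function that is radial about $Ua$ and vanishes near $Ua$. Require $\zeta=1$ near $\{y\in\mathbb B_\Lambda:\|y-Ua\|\ge r\}$. For $\xi\in\mathcal P$, Lemma 1 gives $f_U+\zeta\xi=D_{A_\xi}(Ua\|\cdot)$, where
$$A_\xi(y)=A(U^\top y)+\tfrac c2\|y-UU^\top y\|^2+\int_0^1s^{-2}(\zeta\xi)(Ua+s(y-Ua))\,ds .$$
Choose $b>0$ so that $\|\xi\|\le2b$ implies $\alpha I\preceq\nabla^2A_\xi\preceq\beta I$ and $\|\zeta\xi\|_{C^2}\le\epsilon/2$.

Draw $\xi$ independently from a centered isotropic Gaussian density $\gamma$ with $\mathbb P(\|\xi\|>b)\le\epsilon/3$. A method could add $\xi$ to the answers itself. So, by Step 1, the run on $f_U+\xi$ is far with probability at least $1-\epsilon/3$.

**Step 3: an exponential family.** For $\|\xi\|\le2b$, let $A_\xi^*$ be the convex conjugate of $A_\xi$. Set
$$h(z)=\exp(-R^2A_\xi^*(z/R)),\qquad T(z)=z,\qquad\phi^*=RUa.$$
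The Hessian of $-\log h$ lies between $\beta^{-1}I$ and $\alpha^{-1}I$. By the covariance bounds in A.4, this is an instance.

Let $\tilde A$ be its log-partition function. Substituting $z=R\nabla A_\xi(y)+w$ gives
$$\tilde A(Ry)=R^2A_\xi(y)+\log\int\exp\Big(-\int_0^1(1-s)\,w^\top\nabla^2A_\xi^*\big(\nabla A_\xi(y)+\tfrac{sw}R\big)w\,ds\Big)dw .$$
The integral over $w$ is at least $(2\pi\alpha)^{d/2}$. The function $A_\xi$ is affine in $\xi$ and has bounded derivatives of each order $\ge2$. By implicit differentiation, every derivative of $\nabla^2A_\xi^*(z)$ in $(z,\xi)$ therefore grows at most polynomially in $z$.

It follows that each $(y,\xi)$-derivative of the integrand is bounded by a polynomial in $\|w\|$ times $e^{-\|w\|^2/(2\beta)}$. This bound is uniform over $R\ge1$, bounded $y$ and $\|\xi\|\le2b$. Hence
$$R^{-2}L(Ry)=f_U(y)+\zeta(y)\xi(y)+E_\xi(y), \tag{9}$$
where $E$ and each of its $(y,\xi)$-derivatives are $O(R^{-2})$ on $\mathbb B_\Lambda$. This proves the $C^2$ claim for large $R$.

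Multiply $E$ by a fixed cutoff in $\xi$ that equals $1$ on $\|\xi\|\le b$ and is supported in $\|\xi\|<2b$. Then $E$ is defined for all $\xi\in\mathcal P$, and (9) still holds for $\|\xi\|\le b$.

**Step 4: the error cannot be detected.** Fix $U$ and the seed. We compare the runs on $f_U+\xi$ and on $f_U+\xi+E_\xi$. By dropping repeated queries and adding unused ones at the end, we may assume the method queries $Q$ distinct points in sequence.

We use Kergin interpolation (Kergin, 1980; Micchelli and Milman, 1980). For nodes $z_0,\dots,z_J\in\mathbb B_\Lambda$, and with $\Delta_k$ the standard simplex, set
$$\Pi g(y)=\sum_{k=0}^J\int_{\Delta_k}\nabla^kg\Big(\sum_{i=0}^k\lambda_iz_i\Big)[y-z_0,\dots,y-z_{k-1}]\,d\lambda .$$
The polynomial $\Pi g\in\mathcal P$ agrees with $g$ to order $p$ at each node repeated $p+1$ times. The formula shows that $\Pi:C^J(\mathbb B_\Lambda)\to\mathcal P$ is bounded uniformly in the nodes, however close they are.

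For a fixed list $\mathbf y$ of $Q$ distinct points, use each point $p+1$ times as a node. Let $F^0_{\mathbf y}(\xi)$ and $F_{\mathbf y}(\xi)$ be the answers at $\mathbf y$ for $f_U+\xi$ and $f_U+\xi+E_\xi$ respectively. By interpolation, $F^0_{\mathbf y}$ is an affine surjection, and
$$F_{\mathbf y}=F^0_{\mathbf y}\circ\Phi_{\mathbf y},\qquad\Phi_{\mathbf y}(\xi)=\xi+\Pi E_\xi .$$
The map $\Phi_{\mathbf y}$ is the identity for $\|\xi\|\ge2b$. It is within $O(R^{-2})$ of the identity in $C^1$, uniformly in $\mathbf y$. Choose $R_0$ so that, for $R\ge R_0$, every $\Phi_{\mathbf y}$ is a diffeomorphism carrying $\gamma$ to a density that is everywhere at least $(1-\epsilon/3)\gamma$.

In particular, $F_{\mathbf y}$ is a submersion, and so is its analogue for any shorter list. For answers $\mathbf o$, let $\nu_{\mathbf y,\mathbf o}$ be the measure on the fiber $F_{\mathbf y}^{-1}(\mathbf o)$ with density $\gamma/\mathrm{Jac}\,F_{\mathbf y}$ with respect to surface measure. Define $\nu^0_{\mathbf y,\mathbf o}$ likewise from $F^0_{\mathbf y}$. Changing variables by $\Phi_{\mathbf y}$ shows that the total masses satisfy
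$$|\nu_{\mathbf y,\mathbf o}|\ge(1-\epsilon/3)\,|\nu^0_{\mathbf y,\mathbf o}| \tag{10}$$
for every full list $\mathbf y$ and every $\mathbf o$.

It remains to account for adaptivity. For a shorter list and any new point $y'$, the coarea formula on the fiber gives
$$\nu_{\mathbf y,\mathbf o}=\int\nu_{(\mathbf y,y'),(\mathbf o,o')}\,do'.$$
Apply this $Q$ times, starting from $\gamma$ and taking $y'$ to be the method's next query each time. The adaptive answers thus have density $\mathbf o\mapsto|\nu_{\mathbf y(\mathbf o),\mathbf o}|$, where $\mathbf y(\mathbf o)$ lists the queries prompted by $\mathbf o$. The same holds for $\nu^0$.

Whether a run is far is determined by its answers. By (10) and Step 2, the run on $f_U+\xi+E_\xi$ is far with probability at least $(1-\epsilon/3)^2$ over $U$, $\xi$ and the seed.

**Step 5: conclusion.** On a far run, $\zeta=1$ near every query. If also $\|\xi\|\le b$, then by (9) the run coincides with the run on the instance of Step 3. Both events hold with probability at least $(1-\epsilon/3)^2-\epsilon/3\ge1-\epsilon$. By averaging, some fixed pair $(U,\xi)$ with $\|\xi\|\le b$ gives a far run with probability at least $1-\epsilon$ over the seed. ∎

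## Appendix B. Detailed Proof of Theorem 7

**Upper bound.** Since $\rho\le e^{-2/\kappa}$, after $\lceil\frac\kappa4\log(64\beta R^2\log4\kappa)\rceil$ steps GD is within $r_0/2$ of $\phi^*$. This is $O(\kappa\log(\beta R^2))$ steps.

The ball of radius $r_0/2$ about the last iterate contains $\phi^*$. By Theorem 1, $L$ is $\frac\alpha2$-strongly convex and $\frac{3\beta}2$-smooth on it.

For a $\mu$-strongly convex, $M$-smooth function on a ball of radius $r$, the accelerated gradient method reaches accuracy $\varepsilon$ with $O(\sqrt{M/\mu}\,\log(2+Mr^2/\varepsilon))$ queries, all in the ball (Lan, 2020, Section 3.3). Here $M/\mu=3\kappa$ and $Mr^2\le1$, which proves the upper bound.

**Resisting rotation.** Suppose an instance in dimension $N+1$ satisfies $\nabla L(V_k)\subset V_{k+1}$ for all $k$. In dimension $2N+2$, consider
$$L_U(\phi)=L(U^\top\phi)+\tfrac\beta2\|\phi-UU^\top\phi\|^2 .$$
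This is the objective of a rotated product of the family with a Gaussian family, so it is again an instance.

Let $\phi_1,\dots,\phi_N$ be the queries of a deterministic first-order method, and let $\phi_{N+1}$ be its output. After seeing $\phi_k$, choose the column $U_k$ orthogonal to $\phi_1,\dots,\phi_k$ and to the earlier columns. Then $U^\top\phi_k\in V_{k-1}$, so the answer at $\phi_k$ depends only on $U_1,\dots,U_k$. The construction is therefore consistent, and
$$L_U(\hat\phi)\ge\min_{V_N}L. \tag{11}$$

**First term.** By Theorem 4 and (11), $N$ queries cannot guarantee $L\le1$ when $\kappa^8e^{7500N/\kappa}\le\beta R^2$. Since $\beta R^2\ge\kappa^9$,
$$\mathcal N(\varepsilon)\ge\frac\kappa{7500}\log\frac{\beta R^2}{\kappa^8}\ge\frac\kappa{67500}\log(\beta R^2).$$

**Second term.** We use the quadratic of Nesterov (2004). Let $\vartheta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $n=N+1$. Let $P$ be tridiagonal with entries $(-1,2,-1)$, except that $P_{nn}=2-\vartheta$. Then $0\preceq P\preceq4I$.

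Take the Gaussian family with $H=\alpha I+\frac{\beta-\alpha}4P$, and the posterior parameter $a_j\propto\vartheta^j$ with $\|a\|=R$. Since $\vartheta+\vartheta^{-1}-2=4/(\kappa-1)$, we have $(Ha)_j=0$ for $j\ge2$. Hence $\nabla L(V_k)\subset V_{k+1}$. On $V_N$,
$$L\ge\tfrac\alpha2a_n^2\ge\tfrac\alpha2(1-\vartheta^2)\vartheta^{2N}R^2\ge\frac{\beta R^2}{\kappa^2}\vartheta^{2N}>\vartheta^{2N}.$$
By (11),
$$\mathcal N(\varepsilon)\ge\frac{\log(1/\varepsilon)}{2\log(1/\vartheta)}=\Omega\big(\sqrt\kappa\log(1/\varepsilon)\big).$$
Averaging the two lower bounds completes the proof. ∎
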